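# Beyond Double Greedy: Coverage with Costs in One Round, and Separable Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Double greedy maximizes a non-negative submodular function within a factor 1/2. For general functions this is optimal, and a single round of value queries cannot even reach it. We show that neither limit applies to the objectives on which parallel double greedy was demonstrated. If a non-negative function is a weighted coverage function plus an affine function, then one fixed batch of $O(n^7)$ value queries and polynomial-time computation give expected ratio **0.62**. For non-negative separable sums whose concave terms are given explicitly as piecewise linear functions, we obtain expected ratio **8/15**. Both bounds hold up to an arbitrarily small additive error. The algorithm maximizes a quadratic surrogate with the rounding of Raghavendra and Tan, and then flips each element at random. The same analysis gives ratio 0.81 for MAX SAT.

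## 1 Introduction

Let $F$ be a non-negative submodular function on a ground set $V$ of size $n$, with maximum $F^*$. The double greedy algorithm [4] returns a set of expected value at least $F^*/2$, and any better constant requires exponentially many value queries [10].

Pan, Jegelka, Gonzalez, Bradley and Jordan [17] asked how much coordination is needed to keep this guarantee in parallel. Their algorithm CC-2g coordinates its threads and keeps the ratio 1/2. Their algorithm CF-2g does not coordinate, and its bound has an error term that grows with the delay. They implement both for *separable sums*, and their running examples are graph cut and set cover with costs.

That trade-off treats 1/2 as the target. For double greedy itself this is right, even on graph cuts. On a star whose center is processed last, it splits the leaves by fair coins and cuts about half of the edges. But the functions behind the lower bound of [10] are specially constructed. We ask what can be achieved on separable sums, and how much interaction with the function it takes.

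Our contributions are as follows. All ratios are for non-negative $F$ and hold in expectation, up to an arbitrarily small additive error.

1. For coverage with costs, we obtain ratio 0.62 from one non-adaptive round of value queries (Theorem 5.3). The class contains both running examples of [17]. For general submodular functions, one round cannot beat 0.4955 [13].
2. For all explicitly given piecewise linear separable sums, with arbitrary non-negative weights and group sizes, we obtain ratio 8/15 (Theorem 5.4).
3. For coverage with costs, any polynomial-time ratio for explicit instances can be matched, up to any fixed $\varepsilon$, with one round of queries (Theorem 5.5).

Better ratios are known for special cases such as cuts. We know of no published ratio above 1/2 for either class as a whole. The only external result used in these three theorems is a published rounding bound with a computer-assisted proof (Theorem 3.1).

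The main difficulty is that coverage and cost can nearly cancel, so even a small relative loss in the coverage term may destroy the objective. We therefore use only steps whose effect on affine functions is known exactly. Independent flips are one such step. They nearly saturate every term that involves many elements, and we bound each remaining term, after flipping, by a quadratic. Rounding that preserves marginals is another such step, and it handles the quadratics.

## 2 Separable sums and coverage with costs

A function $\ell(A)=\ell_\emptyset+\sum_{i\in A}\ell_i$ is *affine*. Its coefficients may have either sign. We write $\bar\ell=(\ell(\emptyset)+\ell(V))/2$ and $[x]_+=\max(x,0)$.

A **separable sum** is a function
$$F(A)=\ell_0(A)+\sum_l g_l\Big(\sum_{i\in A}w_l(i)\Big),$$
where $\ell_0$ is affine, each $g_l$ is concave, and $w_l(i)\ge0$. It is *explicit* if $\ell_0$ and the weights are listed and each $g_l$ is piecewise linear with listed pieces.

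A **coverage function with costs** is a function
$$F(A)=\ell_0(A)+\sum_{T\subseteq V}\omega_T\,\mathbf 1[A\cap T\ne\emptyset],\qquad \omega_T\ge0 .$$
Exponentially many $\omega_T$ may be nonzero.

### 2.1 Examples

The following are coverage functions with costs. They remain so after subtracting element costs.

- **Set cover:** $\sum_l\min(1,|A\cap S_l|)-\lambda|A|$.
- **Max graph cut:** an edge $e$ contributes $2\cdot\mathbf 1[A\cap e\neq\emptyset]-|A\cap e|$. An arc $(i,j)$ contributes $\mathbf 1[A\cap\{i,j\}\ne\emptyset]-\mathbf 1[j\in A]$.
- **Facility location:** $\max_{i\in A}w(i)=\int_0^\infty\mathbf 1[A\cap\{i:w(i)>s\}\neq\emptyset]\,ds$.
- **Separable sums with $g(t)=\sqrt t$, $\log(1+t)$ or $1-e^{-t}$.** Each of these is a non-negative mixture of the functions $1-e^{-st}$. Moreover, $1-e^{-s\sum_{i\in A}w(i)}$ is the probability that $A$ meets a random set containing each $i$ independently with probability $1-e^{-sw(i)}$.

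### 2.2 Hinge form

A *literal* of $i$ is one of the functions $\mathbf 1[i\in A]$ and $\mathbf 1[i\notin A]$. We say that $F$ is in **hinge form** if
$$F(A)=\ell(A)-\sum_l\omega_l\,[1-N_l(A)]_+,\qquad N_l(A)=\sum_i w_l(i)\,z_{l,i}(A).\tag{1}$$
Here $\ell$ is affine, $\omega_l\ge0$, $z_{l,i}$ is a literal of $i$, and
$$0\le w_l(i)\le1,\qquad k_l:=\sum_iw_l(i)\ge2 .$$

Put $\bar F=\bar\ell-\frac12\sum_l\omega_l$. A term is *pure* if all its literals have the same sign. A pure hinge equals 1 at one of $\emptyset,V$ and 0 at the other. So if all terms are pure, then $\bar F=(F(\emptyset)+F(V))/2$.

**Lemma 2.1.** *An explicit separable sum can be put in hinge form with pure terms in polynomial time.*

**Lemma 2.2.** *A coverage function with costs has the hinge form*
$$F(A)=\ell(A)-\sum_{|T|\ge2}\omega_T\,[1-|A\cap T|]_+ .$$
*For each fixed $K\ge1$, the values $F(V\setminus B)$ with $|B|\le K$ determine $\ell$ and all $\omega_T$ with $2\le|T|\le K$, in polynomial time.*

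The proofs are in Appendix A.

## 3 Rounding that preserves marginals

Let $v_0$ and $(v_i)_{i\in V}$ be unit vectors satisfying
$$(v_0\pm v_i)\cdot(v_0\pm v_j)\ge0\quad\text{for all }i,j\text{ and all four choices of sign.}\tag{2}$$
Let $u_i$ be the normalized component of $v_i$ orthogonal to $v_0$. Let $\xi$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function. Define
$$S=\Big\{i:\ \xi\cdot u_i\le\Phi^{-1}\big(\tfrac{1+v_0\cdot v_i}2\big)\Big\}.\tag{3}$$
If $v_i=\pm v_0$, the threshold is infinite and $u_i$ is not needed.

**Theorem 3.1** (Raghavendra and Tan [18]). *Let $\gamma=0.85$. Then*
$$P(i\in S)=\frac{1+v_0\cdot v_i}{2},\qquad P\big(|S\cap\{i,j\}|=1\big)\ge\gamma\,\frac{1-v_i\cdot v_j}{2}.$$

This is the single-edge bound behind their algorithm for Max Bisection. Their computer-assisted analysis gives a constant of about 0.858. The bound involves only $v_0,v_i,v_j$, and (2) says that these vectors come from a distribution on two bits.

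A *disagreement function* is a non-negative combination of indicators $\mathbf 1[z\ne z']$, where $z,z'$ are literals of distinct elements.

**Corollary 3.2.** *Given an affine function $L$, a disagreement function $D$ and $\varepsilon>0$, we can sample in polynomial time a set $S$ with*
$$E[L(S)+D(S)]\ \ge\ \max_{O\subseteq V}\,[L(O)+\gamma D(O)]-\varepsilon .$$

*Proof.* Represent the two literals of $i$ by $v_i$ and $-v_i$. Relax a literal with vector $v$ to $(1+v_0\cdot v)/2$, and a disagreement to $(1-v\cdot v')/2$. Maximize the relaxation of $L+\gamma D$ subject to (2). This is a semidefinite program, and every $O$ gives a feasible solution with $v_i=\pm v_0$.

Round by (3). Replacing $v_i$ by $-v_i$ complements the event $i\in S$ almost surely, so Theorem 3.1 applies to every pair of literals. Thus $E[L(S)]$ equals the relaxed value of $L$, and $E[D(S)]$ is at least $\gamma$ times the relaxed value of $D$. The term $\varepsilon$ accounts for numerical precision. ∎

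## 4 The Cut-and-Flip algorithm

The algorithm takes a function in hinge form and two parameters $\theta,\pi\in[0,1]$. Put
$$p=\frac{1-\theta}2,\qquad q=\frac{1+\theta}2 .$$
Each term is assigned a quadratic $\varphi_l(t)=a_l-b_lt+c_lt^2$ with $c_l\ge0$, which will depend only on $k_l$. The surrogate objective is
$$G(S)=\theta\,\ell(S)+(1-\theta)\bar\ell-\sum_l\omega_l\,\varphi_l(N_l(S)).$$

Since literals take values in $\{0,1\}$,
$$N_l(k_l-N_l)=\sum_{i<j}w_l(i)w_l(j)\,\mathbf 1[z_{l,i}\ne z_{l,j}].$$
Also, $\varphi_l(t)+c_l\,t(k_l-t)$ is affine in $t$. Therefore
$$G=L+D,\qquad D=\sum_l\omega_lc_l\,N_l(k_l-N_l),\tag{4}$$
where $L$ is affine and $D$ is a disagreement function.

> **Algorithm 1: Cut-and-Flip**
> 1. Compute $D$, and compute $L$ up to an additive constant.
> 2. Obtain $S$ from Corollary 3.2.
> 3. Form $\tilde S$ by flipping the membership in $S$ of each element of $V$ independently with probability $p$.
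> 4. With probability $\pi$ return $\tilde S$. Otherwise return a uniformly random subset of $V$.

Only line 1 accesses $F$. The semidefinite program has $n+1$ vectors, however many terms $F$ has.

## 5 Analysis of the algorithm

We first bound a hinge after flipping. With $U$ uniform on $[0,1)$, define
$$H(t,k)=E\big[p^{\lfloor t+U\rfloor}\,q^{\lfloor k+U\rfloor-\lfloor t+U\rfloor}\big],\qquad u(k)=E\big[2^{-\lfloor k+U\rfloor}\big].$$

**Lemma 5.1.** *For every fixed $S$ and every term of (1),*
$$E\,[1-N_l(\tilde S)]_+\le H(N_l(S),k_l).$$
*For a uniformly random set $R$, $E\,[1-N_l(R)]_+\le u(k_l)$.*

The loss in rounding is recorded by
$$\psi_l(t)=\varphi_l(t)+0.15\,c_l\,t(k_l-t).$$
The next lemma reduces the analysis to inequalities in one variable.

**Lemma 5.2.** *Let $\alpha=\pi\theta$. Suppose that every term satisfies:*

- **(C1)** $\varphi_l(t)\ge H(t,k_l)$ *for every value $t$ that $N_l$ takes;*
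- **(C2)** $\pi\psi_l(t)+(1-\pi)u(k_l)\le\frac{1-\alpha}2+\alpha[1-t]_+$ *for $t\in\{0,1,k_l\}$.*

*Then the output $A$ of Algorithm 1 satisfies $E[F(A)]\ge\alpha F^*+(1-\alpha)\bar F-\varepsilon$.*

Both lemmas are proved in Appendix B. In the rest of this section, running times are polynomial in $n$ and in the length of the input or of the oracle answers. In Theorems 5.3 and 5.4 they are also polynomial in $\log(1/\varepsilon)$.

### 5.1 Approximation for coverage with costs

**Theorem 5.3.** *Let $F$ be a coverage function with costs, given by a value oracle. There is a randomized polynomial-time algorithm that queries only the sets $V\setminus B$ with $|B|\le7$ and returns $A$ with*
$$E[F(A)]\ \ge\ 0.62\,F^*+0.19\,\big(F(\emptyset)+F(V)\big)-\varepsilon .$$

The proof is in Appendix C. The ratio 0.62 follows whenever $F(\emptyset)+F(V)\ge0$, and in particular for non-negative $F$.

### 5.2 Approximation for separable sums

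**Theorem 5.4.** *Let $F$ be an explicit separable sum. There is a randomized polynomial-time algorithm that returns $A$ with*
$$E[F(A)]\ \ge\ \tfrac8{15}\,F^*+\tfrac7{30}\,\big(F(\emptyset)+F(V)\big)-\varepsilon .$$

The proof is in Appendix D. The constant is smaller because (C1) must now hold for all real $t\in[0,k_l]$, and not only for integers.

### 5.3 The cost of a single round

Any later improvement on the ratio 0.62 will also need only one round.

**Theorem 5.5.** *Suppose that non-negative coverage functions with costs, given by an explicit list of terms, can be maximized with expected ratio $\alpha$ in polynomial time. Then for every fixed $\varepsilon>0$, non-negative coverage functions with costs can be maximized with expected ratio $\alpha-\varepsilon$ in polynomial time from one non-adaptive round of value queries.*

The proof is in Appendix E.

### 5.4 Example: MAX SAT

Consider a weighted CNF formula of total weight $W$. We may assume that no clause repeats a variable. Its satisfied weight is in hinge form: unit clauses are affine, and a longer clause contributes $\omega_l(1-[1-N_l]_+)$, where $N_l$ counts its true literals. Here $\bar F=W/2\ge F^*/2$.

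Lemma 5.2 and the quadratics of Appendix C do not require pure terms. They give expected value at least $0.62F^*+0.19W-\varepsilon$.

**Corollary 5.6.** *For weighted MAX SAT with clauses of any length, Algorithm 1 satisfies expected weight at least $0.81F^*-\varepsilon$.*

## 6 Related work

**Parallel unconstrained maximization.** After [17], Chen, Feldman and Karbasi [6] and Ene, Nguyen and Vladu [9] obtained ratio $1/2-\varepsilon$ in $\tilde O(1/\varepsilon)$ rounds. Ene and Nguyen [8] showed that the worst-case number of rounds is $\Theta(\log(1/\varepsilon))$. For one round, Graur, Gupta, Pittu and Svensson [13] prove ratio $\sqrt2-1$ and an upper bound of 0.4955. Li, Liu and Vondrák [15] exceed 1/2 on instances where a random set is noticeably worse than $F^*/2$. All of these results concern general submodular functions.

**Coverage.** Filmus, Schwartz and Smal [11] separate coverage from general monotone submodular functions under a cardinality constraint, also using semidefinite programming. Their result is the closest to ours in spirit. Ageev and Sviridenko [1] obtain 0.828 for facility location, but for an objective shifted by the total cost. Harshaw, Feldman, Ward and Karbasi [14] obtain a $1-1/e$ fraction of the optimal benefit minus the full optimal cost. Neither guarantee gives a ratio when benefit and cost nearly cancel.

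**Hardness.** Austrin [2] considers sums of copies of a fixed $f:\{0,1\}^k\to[0,1]$ without negations. For any pairwise independent $\mu$ with uniform marginals, he shows that it is Unique-Games-hard to beat the ratio $\max_xE_{\mathrm{Ber}(x)^k}f\,/\,E_\mu f$. Take $f(z)=\mathbf 1[z\ne0]-|z|/3$ on three bits, and let $\mu$ be uniform on the strings of odd weight. This bounds the ratio for non-negative coverage with costs by $4/(3\sqrt3)<0.77$.

**Techniques.** The individual tools are known. Quadratic bounds on clauses go back to Goemans and Williamson [12]. Random perturbation of a rounded assignment is a standard device for satisfiability problems; see [3]. Optimizing a noisy version of a submodular function appears in [10]. The inversion in Lemma 2.2 is used by Chakrabarty and Huang [5], and Lemma 5.1 uses Madow's systematic sampling [16]. Our contribution is to combine these with exact preservation of marginals, and to find quadratics that work for all group sizes and weights.

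For MAX SAT, the best earlier proved ratio known to us is 0.7968, due to Avidor, Berkovitch and Zwick [3]. They also give an algorithm with conjectured ratio 0.8434.

## 7 Conclusion and future work

For coverage with costs, one round of queries suffices to beat serial double greedy by a wide margin. The ratio 1/2 can also be beaten on all explicit separable sums. Some structural assumption is necessary, because 1/2 remains hard to beat for general succinctly represented submodular functions [7].

Our results concern approximation and query rounds. With $O(n^7)$ queries and a semidefinite program, the oracle algorithm does far more work than those of [17]. It remains open to reduce this work, to close the gap between 0.62 and the hardness bound, and to attain 8/15 for general separable sums from value queries alone.

---

## A Proofs of the hinge forms

*Proof of Lemma 2.1.* A concave piecewise linear function of $t$ is an affine function minus a non-negative combination of hinges $[c-t]_+$, one for each breakpoint $c$. So it suffices to treat $[c-N]_+$, where $N$ is a weighted sum of literals of one sign, with total weight $W$. If $c\le0$ or $c\ge W$, this is affine. Otherwise we use two operations.

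- *Complementing* applies the identity $[c-N]_+=[(W-c)-(W-N)]_++c-N$. Up to an affine term, it negates all literals and replaces $c$ by $W-c$.
- *Capping* lowers every weight above $c$ to $c$. It does not change the hinge.

Complement if necessary so that $W\ge2c$, and then cap. If the total weight is still at least $2c$, stop.

Otherwise some weight now equals $c$, and the others sum to some $c'<c$. If $c'=0$, the hinge is affine. If $c'>0$, complement, which gives threshold $c'$, and cap again. The total weight is then exactly $2c'$.

In each remaining case, dividing by the threshold gives a pure term of the form required in (1). ∎

*Proof of Lemma 2.2.* Use $\mathbf 1[A\cap T\ne\emptyset]=1-[1-|A\cap T|]_+$, and absorb the constants and the singleton terms into $\ell$. This gives the hinge form.

Put $m_{\{i\}}=\ell_i$, and put $m_T=\omega_T$ for $|T|\ge2$. Then $\ell(V)=F(V)$, and
$$F(V)-F(V\setminus B)=\sum_{\emptyset\ne T\subseteq B}m_T .$$
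By Möbius inversion, for every nonempty $T$,
$$m_T=-\sum_{B\subseteq T}(-1)^{|T\setminus B|}F(V\setminus B).\qquad∎$$

## B Proof of bound for Cut-and-Flip

*Proof of Lemma 5.1.* Drop the index $l$ and let $t=N(S)$. Order the literals so that those true at $S$ come first. Let $s_i$ be the total weight of the first $i$ literals, and put
$$Z_i=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor,$$
with $U$ independent of the flips. Since $0\le w(i)\le1$, we have $Z_i\in\{0,1\}$ and $E[Z_i]=w(i)$.

Call literal $i$ *selected* if $Z_i=1$. The sums telescope, so $\lfloor k+U\rfloor$ literals are selected, and $\lfloor t+U\rfloor$ of them are true at $S$. For every outcome of the flips, Jensen's inequality gives
$$[1-N(\tilde S)]_+\le E_U\Big[1-\sum_iZ_i\,z_i(\tilde S)\Big]_+=P_U(\text{every selected literal is false at }\tilde S).$$
A true literal becomes false with probability $p$, and a false literal stays false with probability $q$. These events are independent, so averaging over the flips gives $H(t,k)$.

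A uniformly random set is the case $p=q=1/2$, in which $H(t,k)=u(k)$. ∎

*Proof of Lemma 5.2.* The quadratic $\psi_l$ has leading coefficient $0.85c_l\ge0$, so it is convex. The right side of (C2) is affine on $[0,1]$ and on $[1,k_l]$. Hence (C2) holds for all $t\in[0,k_l]$.

For fixed $S$ we have $E[\ell(\tilde S)]=\theta\ell(S)+(1-\theta)\bar\ell$. Together with Lemma 5.1 and (C1), this gives $E[F(\tilde S)\mid S]\ge G(S)$.

Let $O$ be an optimal set. By (4) and Corollary 3.2,
$$E[F(\tilde S)]\ \ge\ G(O)-0.15\,D(O)-\varepsilon\ =\ \theta\ell(O)+(1-\theta)\bar\ell-\sum_l\omega_l\psi_l(N_l(O))-\varepsilon .$$
For a uniformly random set $R$, Lemma 5.1 gives $E[F(R)]\ge\bar\ell-\sum_l\omega_lu(k_l)$. Combining the two with weights $\pi$ and $1-\pi$, and applying (C2),
$$\begin{aligned}E[F(A)]&\ge\alpha\ell(O)+(1-\alpha)\bar\ell-\sum_l\omega_l\Big(\frac{1-\alpha}2+\alpha[1-N_l(O)]_+\Big)-\varepsilon\\&=\alpha F(O)+(1-\alpha)\bar F-\varepsilon .\qquad∎\end{aligned}$$

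## C Proof of bound for coverage with costs

Take $\pi=1$ and $\theta=0.62$, so that $p=0.19$ and $q=0.81$. All weights are 0 or 1, so $k$ and $t$ are integers and $H(t,k)=p^tq^{k-t}$. Since $\psi$ and $\varphi$ agree at $0$ and at $k$, the conditions of Lemma 5.2 become
$$\varphi(t)\ge p^tq^{k-t}\ \ (t=0,\dots,k),\qquad\varphi(0)\le0.81,\qquad\psi(1)\le0.19,\qquad\varphi(k)\le0.19,\tag{5}$$
where $\psi(1)=\varphi(1)+0.15\,c\,(k-1)$.

**Lemma C.1.** *For every integer $k\ge2$, some $\varphi(t)=a-bt+ct^2$ with $c\ge0$ satisfies (5). For $k\ge8$ it can be taken to be constant.*

*Proof.* For $k\ge8$ take $\varphi=0.19$, which works because $q^8<0.186$. For smaller $k$ use the following table. Its last column is rounded up, and all other entries are exact.

| $k$ | $a,\ b,\ c$ | $\varphi(0),\dots,\varphi(k)$ | $\psi(1)$ | $p^tq^{k-t}$ for $t=0,1,2$ |
|---|---|---|---|---|
| 2 | .66, .69, .19 | .66, .16, .04 | .1885 | .6561, .1539, .0361 |
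| 3 | .532, .521, .135 | .532, .146, .030, .184 | .1865 | .5315, .1247, .0293 |
| 4 | .431, .345, .071 | .431, .157, .025, .035, .187 | .18895 | .4305, .1010, .0237 |
| 5 | .35, .23, .039 | .35, .159, .046, .011, .054, .175 | .1824 | .3487, .0818, .0192 |
| 6 | .29, .15, .02 | .29, .16, .07, .02, .01, .04, .11 | .175 | .2825, .0663, .0156 |
| 7 | .23, .09, .01 | .23, .15, .09, .05, .03, .03, .05, .09 | .159 | .2288, .0537, .0126 |

The last column verifies the first condition of (5) for $t\le2$. For $t\ge3$ we have $p^tq^{k-t}\le p^3<0.007$, while every listed value of $\varphi$ is at least $0.01$. The other three conditions can be read from the third and fourth columns. ∎

*Proof of Theorem 5.3.* Use the hinge form of Lemma 2.2 and the quadratics of Lemma C.1. Terms with $|T|\ge8$ contribute only an additive constant to $G$. By Lemma 2.2 with $K=7$, the stated queries determine the rest of $G$, so Algorithm 1 can be run.

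All terms are pure, so $\bar F=(F(\emptyset)+F(V))/2$. Lemma 5.2 with $\alpha=0.62$ gives the bound. ∎

Exact answers are not essential. Each $m_T$ that is used is a signed sum of at most $2^7$ answers. Suppose the answers have additive error $\delta$, and replace negative estimates of $\omega_T$ by zero. Then $L$ and $D$ change by $O(n^7\delta)$ at every set, and the guarantee loses only $O(n^7\delta)$.

## D Proof of bound for separable sums

Take $\pi=4/5$ and $\theta=2/3$, so that $\alpha=8/15$, $p=1/6$ and $q=5/6$. Define
$$\beta(k)=\frac7{24}-\frac{u(k)}4,$$
which is increasing in $k$. Condition (C2) becomes
$$\psi(0)\le\beta(k)+\tfrac23,\qquad\psi(1)\le\beta(k),\qquad\psi(k)\le\beta(k).\tag{6}$$

**Lemma D.1.** *For every real $k\ge2$, there is a convex quadratic $\varphi$ that satisfies (6) and has $\varphi(t)\ge H(t,k)$ for all $t\in[0,k]$.*

*Proof.* Let $J=\min(\lfloor t+U\rfloor,2)$ and $K=\lfloor k+U\rfloor$. Since $p/q=1/5$,
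$$H(t,k)\le E[q^K5^{-J}].\tag{7}$$
The function $\rho(t):=E[5^{-J}]$ interpolates linearly between the values $1,\ 0.2,\ 0.04,\ 0.04,\dots$ at the non-negative integers. Thus
$$\rho(t)=\max\{1-0.8t,\ 0.36-0.16t,\ 0.04\}.$$
There are three cases.

**Case 1: $2\le k\le3$.** Put $h=k-1\in[1,2]$ and $d=t-1$. Here $K\in\{2,3\}$ and $P(K=3)=h-1$. We have $q^K=q^2-q^2p\,\mathbf 1[K=3]$ and $q^2p\,5^{-J}\ge1/216$. So (7) gives
$$H(t,k)\le q^2\rho(t)-\frac{h-1}{216}=\max\Big\{\frac5{36}-\frac d3+\frac{2|d|}9,\ \frac1{36}\Big\}-\frac{h-1}{216}.$$
Define
$$\varphi(t)=\Big(\frac5{36}-\frac d3+\frac h{27}+\frac{d^2}{3h}\Big)-\frac{h-1}{216}.$$
The bracket is at least the first entry of the maximum, because $\frac h{27}+\frac{d^2}{3h}\ge\frac{2|d|}9$. Its minimum over $d$ is $\frac5{36}-\frac{5h}{108}\ge\frac5{108}$, which exceeds the second entry. Hence $\varphi\ge H$.

Let $C=\varphi(1)=(31+7h)/216$. The leading coefficient of $\varphi$ is $1/(3h)$, so
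$$\psi(0)=C+\frac13+\frac1{3h}\le C+\frac23,\qquad\psi(1)=C+\frac1{20},\qquad\psi(k)=C .$$
It remains to check that $C+\frac1{20}\le\beta(k)$. Since $u(k)=(3-h)/8$, both sides are affine in $h$, and the two endpoints suffice.

- At $h=1$, the left side is below $0.226$ and the right side is above $0.229$.
- At $h=2$, the left side is below $0.259$ and the right side is above $0.260$.

**Case 2: $3\le k\le7$.** For $s\ge2.4$, let $\chi_s(t)=0.04+0.96(1-t/s)^2$. We claim that $\chi_s(t)\ge\rho(t)$ for all $t\ge0$.

- Clearly $\chi_s\ge0.04$.
- The tangent at $0$ gives $\chi_s(t)\ge1-1.92t/s\ge1-0.8t$.
- The line $0.36-0.16t$ exceeds $0.04$ only when $v:=2-t>0$. In that range,
$$0.96(1-t/s)^2\ge(v+0.4)^2/6\ge1.6v/6\ge0.16v .$$

This proves the claim. By (7), $\varphi=m\chi_s$ dominates $H$ whenever $m\ge q^{\lfloor k\rfloor}$. For this choice, $\psi(0)=m$ and
$$\psi(1)=m\Big(0.04+0.96\Big[\Big(1-\frac1s\Big)^2+\frac{0.15(k-1)}{s^2}\Big]\Big),\qquad\psi(k)=m\chi_s(k).$$
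Both expressions increase with $k$ for $k\ge s$. We choose $m$ and $s$ as follows, and evaluate at the right end of each range.

| range of $k$ | $m$ | $s$ | bound on $\psi(1)$ | bound on $\psi(k)$ |
|---|---|---|---|---|
| $[3,4]$ | $0.58\ge q^3$ | 2.44 | 0.2593 | 0.2508 |
| $[4,5]$ | $0.483\ge q^4$ | 3 | 0.2564 | 0.2255 |
| $[5,7]$ | $0.402\ge q^5$ | 4 | 0.2549 | 0.2332 |

Since $\beta(k)\ge\beta(3)>0.26$ and $m<2/3$, condition (6) holds.

**Case 3: $k\ge7$.** Take the constant $\varphi=q^7<0.28$. It dominates $H$ by (7), and $\beta(k)\ge\frac7{24}-\frac1{512}>0.28$. ∎

*Proof of Theorem 5.4.* Put $F$ in hinge form with pure terms by Lemma 2.1. Run Algorithm 1 with the quadratics of Lemma D.1, and apply Lemma 5.2 with $\alpha=8/15$. ∎

## E Proof of the reduction to a single round

*Proof of Theorem 5.5.* We may assume $\varepsilon<1$. Let $\delta=\varepsilon/2$ and $K=\lceil\delta^{-1}\ln(8/\varepsilon)\rceil$. By Lemma 2.2, one round of $O(n^K)$ queries gives an explicit description of
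$$F_K(A)=\ell(A)-\sum_{2\le|T|\le K}\omega_T\,\mathbf 1[A\cap T=\emptyset].$$
This is a coverage function with costs, and $F_K\ge F\ge0$. The assumed algorithm therefore finds $S$ with $E[F_K(S)]\ge\alpha F^*$.

Let $R$ contain each element independently with probability $\delta$, and return $S\cup R$. A set $T$ missed by $S$ is also missed by $R$ with probability $(1-\delta)^{|T|}\le1-\delta$. Comparing term by term,
$$E[F_K(S\cup R)\mid S]\ge(1-\delta)F_K(S)+\delta F_K(V)\ge(1-\delta)F_K(S).$$

The omitted terms cost at most $(1-\delta)^K\Omega$ in expectation, where $\Omega=\sum_{|T|\ge2}\omega_T$. To bound $\Omega$, let $R'$ be a uniformly random set. Then
$$F^*\ge E[F(R')]-\frac{F(\emptyset)+F(V)}2=\sum_{|T|\ge2}\omega_T\Big(\frac12-2^{-|T|}\Big)\ge\frac\Omega4 .$$
Hence
$$E[F(S\cup R)]\ge(1-\delta)\alpha F^*-4e^{-\delta K}F^*\ge(\alpha-\varepsilon)F^*.\qquad∎$$
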